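# Minimax without Numbers: Zero-Sum Context-Ordinal Games Are as Hard as General Games

Claude

*Autonomous unpublished manuscript*

## Abstract

The minimax theorem makes two-player zero-sum games the easy case of game theory. Their equilibria solve a linear program, and simple learning rules approximate them in logarithmically many rounds. Gemp, Qian, Lanctot, and Larson recently extended Nash equilibrium to players who only *rank* their actions, letting a voting rule define the best response, and asked whether zero-sum games remain easy. We show that they do not. Our games consist of one matrix whose entries the two players order in opposite ways. Under every voting rule that respects transitive majorities, approximating an equilibrium is PPAD-hard, and reaching even constant accuracy by uncoupled learning takes polynomially many rounds, unconditionally. Under maximal lotteries these games are universal: they reproduce the Nash equilibria of every finite game with any number of players, and exact computation is FIXP-complete. Knowing the support does not remove the hardness. If the matrix is noisy, then under Schulze's rule or ranked pairs even a correlated equilibrium is PPAD-hard to find.

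## 1 Introduction

Game theory is most successful when interests are opposed. In a two-player zero-sum game, equilibria form a convex set, can be computed in polynomial time, and emerge from no-regret learning. Game-theoretic evaluation relies on these facts when it pits a player who picks agents against a player who picks tasks [2].

Opposition of interests is an ordinal idea: whatever one player likes better, the other likes worse. Scores in an evaluation are often ordinal too. Gemp et al. [1] define a mixed equilibrium for such settings. Each action of the co-player casts a *vote*, which ranks the player's own actions. The co-player's mixed strategy weights these votes, and a voting rule elects the best response. They ask whether the zero-sum case, or the case of a known support, is tractable. Is it the opposition that makes zero-sum games easy, or is it the numbers?

We show that it is the numbers. Consider $N\times N$ games given by a single matrix, with strict and deterministic preferences.

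- **Computation.** Approximating an equilibrium is PPAD-hard under every *majoritarian* rule, including maximal lotteries, Copeland, maximin, Kemeny, Schulze, and ranked pairs (Theorem 1). Condorcet cycles play no role, because the hard games have none.
- **Learning.** Under the same rules, uncoupled dynamics need $N^{\Omega(1)}$ rounds to reach constant accuracy (Theorem 2). With numbers, $O(\log N)$ rounds suffice.
- **Universality.** Under maximal lotteries, these games simulate all finite games exactly (Theorem 3). The exact problem is FIXP-complete, like three-player Nash equilibrium.

We then treat Borda, noisy matrices, and correlated equilibria.

|  | $++$ | $+-$ | $-+$ | $--$ |
|---|---|---|---|---|
| $++$ | 5 | 3 | −3 | −5 |
| $+-$ | 3 | 5 | −5 | −3 |
| $-+$ | −3 | −5 | 3 | 5 |
| $--$ | −5 | −3 | 5 | 3 |

*Figure 1: The row player prefers large entries and the column player small ones. Against any opposing action, the first bit decides between two halves, and the second bit decides within a half. Majority voting forces both players to mix uniformly. If each entry is replaced by a small game of its own, those games are played side by side with equal weights, and their entries never have to add up.*

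The main obstacle is that a reduction has only an order to work with. It cannot assign weights, scale incentives, or toss coins. Figure 1 shows how we make the players supply the weights themselves.

## 2 Background & Related Work

We first recall the complexity results we use, then the voting rules, and then earlier ordinal models.

### 2.1 Non-Cooperative Game Theory

Finding a Nash equilibrium of a bimatrix game to inverse-polynomial accuracy is PPAD-complete [3, 4]. Finding an exact equilibrium of a three-player game is FIXP-complete [5]. We also use the following two results.

**Fact 1** (Pure-Circuit [6]). *An instance consists of nodes and gates. Each gate involves three distinct nodes, each node is the output of exactly one gate, and cycles are allowed. It is PPAD-complete to assign values in $\{0,1,\bot\}$ to the nodes so that:*

- *a NOR gate outputs $1$ if both inputs are $0$, and outputs $0$ if some input is $1$;*
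- *at least one of the two outputs of a PURIFY gate is in $\{0,1\}$, and both equal its input if that input is in $\{0,1\}$.*

**Fact 2** (Ganor, Karthik C. S., and Pálvölgyi [7], building on [8, 9]). *Let $\|z\|$ be the root mean square of the coordinates of $z$. There are constants $\lambda\ge1$ and $\epsilon_0>0$ for which the following holds. One party holds a $\lambda$-Lipschitz map $f:[0,1]^d\to[0,1]^{d'}$, and the other a $\lambda$-Lipschitz map $g:[0,1]^{d'}\to[0,1]^d$, where $d'=O(d)$. Finding $z$ with $\|g(f(z))-z\|\le\epsilon_0$ requires $2^{\Omega(d)}$ bits of randomized communication.*

Two-player games in which preferences over *mixed* outcomes are opposed are affinely zero-sum, and hence easy [10]. Hardness returns for two teams [11]. The closest precedent for our work is the theorem of Cai and Daskalakis [12] that networks of pairwise strictly competitive games are PPAD-complete. We also pass through a network of pairwise competitive games. Packing a network into two players by means of matching pennies goes back to [3, 4], where it depends on large cardinal stakes. Our packing uses only an order, and it keeps the two-player game competitive.

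### 2.2 Social Choice (Voting) Theory

A voting rule maps a lottery over rankings to a nonempty set of lotteries over actions. A rule that elects a set of winners returns all lotteries on that set. The *margin* $M_{aa'}$ is the weight of votes ranking $a$ above $a'$, minus the weight of the other votes. Action $a$ *beats* $a'$ if $M_{aa'}>0$.

A lottery $x$ is *maximal* if $Mx\le0$ [13, 14]. Action $a$ is a *Split Cycle winner* if, whenever $a'$ beats $a$, there is a path from $a$ to $a'$ with all margins at least $M_{a'a}$. Schulze's rule and ranked pairs elect only such winners [15].

Our votes are nested as in Inada's group-separable domain [16]. The behavior of maximal lotteries on nested votes is an instance of composition-consistency [14].

### 2.3 Ordinal Games and Equilibria

Ordinal games were studied by Cruz and Simaan [17]. Conitzer [18] analyzes their mediated equilibria. Shapley's weak saddles, a set-valued ordinal concept, were recently shown to be NP-hard to find in zero-sum games [19].

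For context-ordinal games (COGs), Gemp et al. [1] exhibit an adversarial game whose Borda payoffs are not zero-sum. They also write the known-support problem for maximal lotteries as a nonconvex quadratic system. Both observations suggest hardness, but neither gives a reduction. We supply reductions for both questions.

## 3 Zero-Sum Context-Ordinal Games & Equilibria

We adopt the most restrictive reading of "zero-sum", which makes our lower bounds strongest.

**Definition 1** (Zero-Sum COG). A *zero-sum COG* is given by a matrix $G$ with distinct entries in each row and in each column. Against column $b$, the row player ranks her actions by decreasing $G(\cdot,b)$. Against row $a$, the column player ranks his by increasing $G(a,\cdot)$. We write $N$ for the larger number of actions.

A mixed strategy $y$ of the column player induces a lottery over the row player's votes. We write $M(y)$ for its margins and $\mathtt{BR}(y)$ for the output of the voting rule. All definitions apply symmetrically to the column player. A profile $(x,y)$ is a context-ordinal Nash equilibrium (CO-NE) if $x\in\mathtt{BR}(y)$ and $y\in\mathtt{BR}(x)$ [1].

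**Definition 2** (Majoritarian Rule). A rule is *majoritarian* if, whenever "beats" is transitive, it puts no probability on a beaten action.

Maximal lotteries, Copeland, maximin, Kemeny, Schulze, and ranked pairs are all majoritarian (Appx. A.1).

Gemp et al. measure approximation by the distance to a best response, or by the share of votes that must change. We allow error in both the player's strategy and the weights of her votes.

**Definition 3** (Approximate Equilibrium). A profile is an *$\epsilon$-CO-NE* if $x$ is within $\ell_1$-distance $\epsilon$ of the convex hull of $\bigcup\{\mathtt{BR}(y'):\|y'-y\|_1\le\epsilon\}$, and likewise for $y$.

Our first two theorems hold for a requirement that mentions no rule at all.

**Definition 4** (Majority-Stable Profile). A profile is *$\epsilon$-stable* if each player puts mass at most $\epsilon$ on actions that are beaten by a margin exceeding $\epsilon$. A game is *transitive* if, for each player, "beats" is transitive against every mixed strategy.

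In a transitive game, every $\epsilon$-CO-NE of a majoritarian rule is $\epsilon$-stable. Indeed, an action beaten by more than $\epsilon$ at $y$ is beaten at every $y'$ within distance $\epsilon$, so none of the nearby best responses uses it.

**Theorem 1.** *Finding an $N^{-4}$-stable profile of a transitive zero-sum COG is PPAD-hard. Hence, under every majoritarian rule, finding an $N^{-4}$-CO-NE of a zero-sum COG is PPAD-hard. The latter problem is PPAD-complete if an output of the rule can be computed in polynomial time.*

### 3.1 Packing Many Games into One

Let $n=2^k$. An *array* gives the row player $n$ disjoint action sets $S_i$ and the column player $n$ disjoint action sets $T_j$. We call these sets *units*. For each pair $(i,j)$ the array specifies a zero-sum COG $g_{ij}:S_i\times T_j\to[-1,1]$.

Index the units by strings in $\{\pm1\}^k$. For $p,q\in\{\pm1\}^l$, let
$$H_l(p,q)=(-1)^{\#\{r\,:\,p_r=q_r=-1\}}.$$
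This is Sylvester's Hadamard matrix, so $H_l^\top H_l=2^lI$. The *packed game* is
$$G\big((i,s),(j,t)\big)=\sum_{l=0}^{k-1}4^{-l}\,i_{l+1}\,j_{l+1}\,H_l(i_{\le l},j_{\le l})+4^{-k}g_{ij}(s,t). \tag{1}$$

Suppose two of a player's units first differ at position $l+1$. Term $l$ then changes by $2\cdot4^{-l}$, while the later terms change by at most $\frac23 4^{-l}$ in total. So term $l$ alone decides between the two units. Within a unit, $g_{ij}$ decides.

Write $x(p)$ for the mass on units with prefix $p$, and let $d^x_p=x(p+)-x(p-)$. Every action under $p+$ has the same margin $\mu_p$ over every action under $p-$. The margins of the row player and the column player at level $l$ are
$$\mu=H_l\,d^y,\qquad \mu'=-H_l^\top d^x. \tag{2}$$
Thus each level is an exactly zero-sum bilinear game, although we have used only comparisons.

**Lemma 1** (Uniform Weights). *Let $0\le\epsilon\le1/(8n^2)$. Suppose that $x(p)|\mu_p|-d^x_p\mu_p\le2\epsilon$ for every prefix $p$ of length less than $k$, and likewise for $y$. Then every unit has mass within $4n\epsilon$ of $1/n$.*

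*Proof.* We show by induction on $l$ that every prefix of length $l$ has mass within $4n\epsilon$ of $2^{-l}$. In particular its mass is at least $2^{-l-1}$. The case $l=0$ is trivial.

By (2), $\sum_pd^x_p\mu_p+\sum_qd^y_q\mu'_q=0$. Summing the hypotheses at level $l$ therefore gives
$$\sum_px(p)|\mu_p|+\sum_qy(q)|\mu'_q|\le4\cdot2^l\epsilon .$$
Hence $\|\mu\|_1,\|\mu'\|_1\le8\cdot4^l\epsilon$. Since $d^y=2^{-l}H_l^\top\mu$, we get $|d^y_q|\le8\cdot2^l\epsilon\le4n\epsilon$. The children of $q$ have masses $(y(q)\pm d^y_q)/2$, which completes the step for $y$. The same argument applies to $x$. ∎

The left side of the hypothesis equals $2|\mu_p|$ times the mass on the losing side of $p$. So every $\epsilon$-stable profile satisfies it. Each unit then responds to a nearly uniformly random opposing unit.

The requirement that $g_{ij}$ be zero-sum is mild. Suppose the vote of unit $j$ does not depend on the action of unit $i$. Then unit $i$ may vote as an *arbitrary* function of the action of unit $j$. To realize this, order the columns of $g_{ij}$ by the fixed vote of $j$, with large gaps between them, and order the entries within each column as $i$ wishes. The same holds with the players exchanged. We call such a pair *one-way*. Appx. A builds Pure-Circuit gates from one-way pairs and matching pennies.

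## 4 Learning and Approximation

Theorem 1 concerns small errors and rests on a complexity assumption. In practice one runs a learning rule and accepts a constant error.

With numbers this works. Hedge [20] uses only payoff differences against the opponent's realized action. After $O(\epsilon^{-4}\log N)$ rounds, with high probability, the average strategies form an $\epsilon^2$-Nash equilibrium. By Markov's inequality, each player then puts mass at most $\epsilon$ on actions more than $\epsilon$ worse than the best. This is the cardinal counterpart of Definition 4.

To study all learning rules at once, we let each player start out knowing only their own votes. The players may exchange arbitrary messages. With probability at least $2/3$, they must end with their respective parts of a solution.

**Theorem 2.** *There are absolute constants $\epsilon,c>0$ such that, for infinitely many $N$, finding an $\epsilon$-stable profile of a transitive zero-sum COG requires $N^c$ bits of randomized communication. The same holds for finding an $\epsilon$-CO-NE under any majoritarian rule.*

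A round in which the players observe each other's actions conveys $O(\log N)$ bits. So all uncoupled dynamics of this kind need $N^{\Omega(1)}$ rounds, however much computation the players perform.

The proof (Appx. B) packs a constant number of very large units. Each unit encodes a point of a cube, and majority votes on its bits force that point to concentrate. We can then follow the imitation-game approach of [8, 9].

## 5 Maximal Lotteries

A majority vote between two actions acts as a threshold. A maximal lottery on a three-cycle does more: its probabilities are *ratios* of margins. This lets two players multiply.

**Theorem 3.** *Let both players use maximal lotteries.*

1. *From the rational payoff table of any finite game $\Gamma$, with any number of players, one can construct in polynomial time a zero-sum COG with the following property. Selecting certain coordinates and applying an affine function to each maps its set of CO-NE onto the set of Nash equilibria of $\Gamma$.*
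2. *Computing an exact CO-NE of a zero-sum COG is FIXP-complete.*
3. *Finding a point within inverse-polynomial distance of a CO-NE is PPAD-hard, even for zero-sum COGs in which every CO-NE has full support.*

The proof is in Appx. C. By part 1, the equilibrium set can be disconnected, and all equilibria can be irrational. Part 3 answers the known-support question of [1]. For bimatrix games, that problem is a linear program.

## 6 Other Rules and Correlated Equilibria

Some assumption on the rule is needed. Follow pure best responses until they cycle, and let each player mix uniformly over their actions on the cycle. Each of these actions receives the same share of first places, and no other action receives any. This is a CO-NE under both plurality and random dictatorship. Borda, the rule in the adversarial example of [1], offers no such escape.

**Proposition 1.** *Under Borda, finding a CO-NE of a zero-sum COG to inverse-polynomial accuracy is PPAD-hard.*

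A *noisy* zero-sum COG draws $G$ at random, so each opposing action induces a lottery over votes. These lotteries are the input. Ours are short mixtures of explicit rankings, uniformly random rankings, and uniformly random rankings with a specified first action.

Call a rule that elects a set of winners *responsive* if it is neutral and has the following property: a winner becomes the only winner when it is moved to first place by a positive weight of votes of every ranking. Every positional rule with nonincreasing, nonconstant scores is responsive.

**Proposition 2.** *Under every responsive rule, finding a CO-NE of a noisy zero-sum COG to inverse-polynomial accuracy is PPAD-hard.*

One might still hope that a mediator helps. In [1], a joint distribution $P$ is a correlated equilibrium (CE) if each recommended action is a best response to the conditional distribution of the opponent's action. We call $P$ an *$\epsilon$-CE* if
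$$\sum_aP(a)\,\operatorname{dist}_1\big(P(\cdot\mid a),\{y:a\in\mathtt{BR}(y)\}\big)\le\epsilon,$$
and likewise for the column player. The distance to the empty set is taken to be $2$.

**Theorem 4.** *Under every rule that elects only Split Cycle winners, finding an $N^{-4}$-CE of a noisy zero-sum COG is PPAD-hard.*

The proof exploits the fact that the set of beliefs at which an action wins need not be convex. Phade and Anantharam [21] showed that such nonconvexity obstructs no-regret learning under prospect theory. Correlated equilibria are also known to be hard with coupled constraints [22] and, under support bounds, in polytope games [23]. Our game has two opposed players with explicit action lists, and the CE is unrestricted. The proofs for this section are in Appx. D.

## 7 Conclusion

Opposed preferences do not make an equilibrium easy to find. Under every majoritarian rule, zero-sum COGs inherit the PPAD-hardness and the polynomial communication lower bound of general bimatrix games. Under maximal lotteries they inherit the full algebraic complexity of many-player games.

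We leave open whether Theorem 4 holds without noise. We also leave open whether Theorem 2 holds for maximal lotteries under the error measure $\max_a(M(y)x)_a$.

## A Complexity

### A.1 Majoritarian Rules

Suppose "beats" is transitive and $a$ is beaten. Then some unbeaten action $a'$ beats $a$.

- For a maximal lottery $x$, all terms of $(Mx)_{a'}\le0$ are nonnegative. Hence $x_a=0$.
- Under maximin, $a$ has a negative score and $a'$ does not.
- Under Copeland, $a'$ does at least as well as $a$ against every third action, and it wins their direct contest.
- Under Kemeny, the optimal rankings are the linear extensions of "beats".
- Under Split Cycle, there is no path from $a$ back to $a'$.

### A.2 Bit Arrays

In a *bit array*, every unit is a set of strings $\{\pm1\}^m$, and votes are lexicographic. Against action $t$ of unit $j$, unit $i$ has an *orientation* $o_{ij}(t)\in\{\pm1\}^m$. It prefers $s$ to $s'$ if $s_r=o_{ij}(t)_r$ at the first position $r$ where they differ.

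Let $x^i$ and $y^j$ be the players' strategies conditioned on units $i$ and $j$. Define
$$\Lambda_{i,r}=\sum_j\mathbb E_{t\sim y^j}\big[o_{ij}(t)_r\big],$$
and define the same quantities for the column player.

**Lemma 2.** *The packed game of a bit array is transitive. Let $(x,y)$ be $\epsilon$-stable with $\epsilon\le1/(8n^2)$, and put $\eta=5n^3\epsilon$. Then for each unit $i$, with probability at least $1-\eta$ over $s\sim x^i$, we have $s_r=\operatorname{sgn}\Lambda_{i,r}$ simultaneously for all $r$ with $|\Lambda_{i,r}|>\eta$. The same holds for the column player.*

*Proof.* A player's actions are the leaves of a binary tree, and the margin between two leaves depends only on the node where their paths part. Suppose $a$ beats $a'$ at node $u$, and $a'$ beats $a''$ at node $u'$. Both nodes lie on the path of $a'$. They are distinct, because $a'$ loses at one and wins at the other. The paths of $a$ and $a''$ part at the higher of the two nodes, and $a$ is on its winning side. This proves transitivity.

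By Lemma 1, each unit has mass within $4n\epsilon$ of $1/n$, and hence at least $1/(2n)$. The margin $\mu$ at position $r$ of unit $i$ therefore satisfies $|n\mu-\Lambda_{i,r}|\le4n^3\epsilon$. If $|\Lambda_{i,r}|>\eta$, an action with the wrong sign at $r$ is beaten by more than $\epsilon$. All such actions together have mass at most $\epsilon$, and so conditional mass at most $2n\epsilon\le\eta$. ∎

### A.3 Sign Units

A *sign unit* has the two actions $\pm1$. We identify it with its conditional mean $\tau\in[-1,1]$. Consider a form
$$\Lambda=C+\sum_{j\in J}\pm\tau_j,$$
where $C$ is an integer and $J$ is a set of opposing units. We say that a unit with this form *reads* the units in $J$.

We can give a unit this form if $|J|+C$ is even and $|J|+|C|\le n$. Use the orientation $\pm t$ against units in $J$. Against the remaining units, use constant orientations that sum to $C$.

Two units that do not both read each other form a one-way pair. Two sign units that read each other with opposite coefficients $c$ and $-c$ are realized by $g(s,t)=cst$. We use only these two kinds of pairs.

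To remove the parity condition, we always include row units $\zeta_1,\zeta_2$ and column units $\omega_1,\omega_2$ with the forms
$$\zeta_1:\ \omega_1+\omega_2,\qquad \zeta_2:\ \omega_1-\omega_2,\qquad \omega_1:\ -\zeta_1-\zeta_2,\qquad \omega_2:\ -\zeta_1+\zeta_2 .$$
We call these the *zero units*. Summed over these four units, $\sum\tau\Lambda=0$.

Under the conclusion of Lemma 2, each of them satisfies $|\Lambda|-\tau\Lambda\le4\eta$, because $|\Lambda|\le2$. Hence $\sum|\Lambda|\le16\eta$, and each has $|\tau|\le8\eta$. If a desired form has the wrong parity, we add a zero unit to it. This changes its value by at most $8\eta$.

### A.4 Proof of Theorem 1

Given a Pure-Circuit instance, create one row sign unit for each node. Add units and forms for the gates as follows.

- For NOR with inputs $u,v$, add a column unit $c$ with form $u+v+1$. The output has form $-c$.
- For PURIFY with input $u$, add two column units $c_1,c_2$, each with form $u$. The outputs have forms $c_1+c_2-1$ and $c_1+c_2+1$.

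The nodes of a gate are distinct, so only zero units read each other. Pad both sides to $n=2^k\ge32$ units, using sign units with constant votes. Then $N=2n$, and $\epsilon=N^{-4}$ gives $\eta\le0.01$.

In an $\epsilon$-stable profile, a unit whose desired form has absolute value at least $1/2$ takes the sign of that form, with $|\tau|\ge0.98$. Read a node as $1$ if $\tau\ge0.9$, as $0$ if $\tau\le-0.9$, and as $\bot$ otherwise.

If both inputs of a NOR gate are $0$, the form of $c$ is at most $-0.8$. If one input is $1$, it is at least $0.9$. The output is correct in both cases.

The output forms of a PURIFY gate differ by $2$, so one of them has absolute value at least $1$. If the input is $0$ or $1$, then $c_1+c_2$ has the input's sign and absolute value at least $1.96$. Both outputs then copy the input. This proves hardness.

For membership, select one output of the rule at each vertex of a regular triangulation of each strategy simplex, with $\ell_1$-mesh at most $\epsilon$. Interpolate linearly. The resulting map on profiles is polynomial-time computable and has a polynomial Lipschitz constant. Finding a profile that it moves by at most $\epsilon$ is in PPAD [5]. Such a profile is an $\epsilon$-CO-NE, witnessed by the vertices used in the interpolation. ∎

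## B Learning

*Proof of Theorem 2.* Let $f,g$ be as in Fact 2. Let $K$ be a large constant power of two, and set $n=2K$. Choose $\epsilon$ so that $\eta=5n^3\epsilon=K^{-2}$.

**The game.** The row player has two groups $X_1,X_2$ of $K$ units each, and the column player has two such groups $Y_1,Y_2$. Each group reads one opposing group through a map $h$:

| group | reads | through |
|---|---|---|
| $X_1$ | $Y_2$ | $f$ |
| $Y_1$ | $X_1$ | identity |
| $X_2$ | $Y_1$ | identity |
| $Y_2$ | $X_2$ | $g$ |

A unit has one bit $(c,r)$ for every output coordinate $c$ of its map and every $r\in\{1,\dots,K\}$. An action $s$ encodes the point $\pi(s)$ with coordinates
$$\pi(s)_c=\tfrac1K\,\#\{r:s_{c,r}=+1\}.$$

The orientation of bit $(c,r)$ is defined as follows.

- Against action $t$ of the $\ell$th unit of the group being read, it is $+1$ exactly when $h_c(\pi(t))\ge\ell/K$.
- Against the $\ell$th unit of the other opposing group, it is $+1$ exactly when $\ell>r$.

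No two groups read each other, so every pair of units is one-way. The packed game is therefore a transitive zero-sum COG, with $N=2^{O(d)}$. The row player's votes depend only on $f$, and the column player's only on $g$.

**Concentration.** Fix an $\epsilon$-stable profile and a group. Let $t_\ell$ be drawn from the conditional strategy of the $\ell$th unit that this group reads. Define
$$z_c=\frac1K\sum_{\ell=1}^K\Pr\big[h_c(\pi(t_\ell))\ge\ell/K\big].$$
For every unit in the group, bit $(c,r)$ has $\Lambda=2(Kz_c-r)$. By Lemma 2, with probability at least $1-\eta$, all bits with $|Kz_c-r|>1/2$ have the sign of $Kz_c-r$. In that event,
$$\|\pi(s)-z\|_\infty\le2/K. \tag{3}$$
Thus every group is concentrated near a point $z$ of its own, whatever the group it reads does.

**Evaluation.** Let $z'$ be the point of the group being read, and let $w=h(z')$. Applying (3) to that group gives
$$\mathbb E\|h(\pi(t_\ell))-w\|^2\le(2\lambda/K)^2+\eta=:\delta^2 .$$
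Put $\theta=\sqrt\delta$ and
$$\beta_c=\frac1K\sum_\ell\Pr\big[\,|h_c(\pi(t_\ell))-w_c|>\theta\,\big].$$
By Markov's inequality, the average of $\beta_c$ over $c$ is at most $\delta^2/\theta^2=\delta$. Since $0\le\beta_c\le1$, this gives $\|\beta\|\le\sqrt\delta$.

If $|h_c(\pi(t_\ell))-w_c|\le\theta$ and $|\ell/K-w_c|>\theta$, the event in the definition of $z_c$ holds exactly when $w_c\ge\ell/K$. At most $2\theta K+1$ indices $\ell$ violate the second condition. Hence $|z_c-w_c|\le2\theta+2/K+\beta_c$, and so
$$\|z-h(z')\|\le\gamma:=3\sqrt\delta+2/K .$$

**Conclusion.** Going once around the four groups, the point $z$ of $Y_2$ satisfies $\|g(f(z))-z\|\le(1+3\lambda)\gamma$.

The column player computes the mean of $\pi$ in one unit of $Y_2$. He rounds it to multiples of $1/K$ and announces it using $O(d)$ bits. By (3), the announced point $\hat z$ is within $4/K$ of $z$ in every coordinate. Therefore
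$$\|g(f(\hat z))-\hat z\|\le(1+3\lambda)\gamma+4(1+\lambda^2)/K .$$
This is at most $\epsilon_0$ for a large enough constant $K$. Fact 2 now gives a lower bound of $2^{\Omega(d)}=N^{\Omega(1)}$ bits. ∎

## C Maximal Lotteries

### C.1 Exact Packing

For an array, let $M^{ij}(y^j)$ be the margin matrix of unit $i$ in the game $g_{ij}$ against $y^j$.

**Lemma 3.** *Under maximal lotteries, $(x,y)$ is a CO-NE of the packed game if and only if all units have mass $1/n$, each $x^i$ is maximal for $\sum_jM^{ij}(y^j)$, and the symmetric condition holds for each $y^j$.*

*Proof.* Let $x$ be maximal for $M=M(y)$. Suppose that $\mu_p>0$ and $x(p-)>0$ for some prefix $p$. Let $\pi_\pm$ be $x$ conditioned on $p\pm$. If $x(p+)=0$, take $\pi_+$ to be any lottery under $p+$. Put $x'=x+x(p-)(\pi_+-\pi_-)$.

An action outside $p$ has the same margin against all actions under $p$. Using this and skew-symmetry,
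$$x'^\top Mx=x(p-)\,(\pi_+-\pi_-)^\top Mx=x(p-)\,x(p)\,\mu_p>0 .$$
This contradicts $Mx\le0$. The case $\mu_p<0$ is symmetric. So every CO-NE satisfies the hypothesis of Lemma 1 with $\epsilon=0$, and all its units have mass $1/n$.

When all units have mass $1/n$, the margins in (2) vanish. Then $M(y)$ is block diagonal, with blocks $\frac1n\sum_jM^{ij}(y^j)$. So $M(y)x\le0$ holds exactly when it holds block by block. ∎

For a sign unit, maximality means that $\tau=\operatorname{sgn}\Lambda$ whenever $\Lambda\ne0$. The argument of Appx. A.3 with $\eta=0$ shows that the zero units equal $0$. All integer forms are therefore available exactly, provided $n$ is large enough.

### C.2 Arithmetic

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

**Linear gates.** We adapt the feedback gadget of [3]. Let $L$ be an integer form in one player's units. Create a unit $z$ for that player with form $w$, and an opposing helper unit $w$ with form $L-z$. These two units read each other with opposite signs.

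If $L>z$, then $w=1$ and $z=1$. If $L<z$, then $z=-1$. Hence $z=\operatorname{clip}(L)$. Conversely, this value of $z$ extends to a solution for the pair. If $|z|<1$, then $w=0$.

In particular, we can copy a unit. Copies give larger integer coefficients, and they allow a unit to appear in its own defining equation. With $m-1$ copies of $z$ we can impose $z=\operatorname{clip}(L-(m-1)z)$, whose unique solution is $z=\operatorname{clip}(L/m)$. So we can clip any affine form whose coefficients have polynomially bounded numerators and a polynomially bounded common denominator.

**Ratio units.** A ratio unit has the three actions $1,2,3$. Identify a ranking with the signs it contributes to $(M_{12},M_{23},M_{31})$. The six rankings are exactly the six nonconstant sign triples.

The unit reads two distinct opposing sign units $u$ and $v$. Against action $t$ of $u$ it votes $(-t,t,+1)$. Against action $t$ of $v$ it votes $(t,+1,-1)$.

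Against the other $n-2$ units it casts constant votes that total $(4,2,2)$. This is possible because $(+,+,-)$ and $(+,-,+)$ sum to $(2,0,0)$, the other coordinates are symmetric, and reversed votes cancel. The total margins are
$$(M_{12},M_{23},M_{31})=(4+v-u,\;3+u,\;2).$$

All three are positive. So $\kappa=(M_{23},M_{31},M_{12})$ is a positive vector spanning the kernel of $M$. If $Mx\le0$, then $\kappa^\top Mx=0$ forces $Mx=0$. The unique maximal lottery is thus proportional to $\kappa$. It has full support, and it plays action $1$ with probability
$$D(u,v)=\frac{3+u}{9+v}.$$
Other units read a ratio unit through the sign that is $+1$ on action $1$ and $-1$ otherwise. Its mean is $2D-1$, so $D$ can enter a linear gate.

**Product gates.** Let $u,v$ be row units. Using zero units, create the column ratio units $D(u,0)$ and $D(0,v)$. Column linear gates then give
$$u'=9D(u,0)-3=u,\qquad v'=\tfrac{80}{3}D(0,v)-9=\frac{80}{9+v}-9\in[-1,1].$$
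A row ratio unit gives $D(u',v')=(3+u)(9+v)/80$. Finally, a row linear gate gives
$$80D(u',v')-27-9u-3v=uv .$$

Apart from the zero units, two units read each other only when they are a gate and its helper. Pad both sides to a sufficiently large power of two with ratio units $D(0,0)$.

Now consider any system in which each variable in $[-1,1]$ is equated to a clipped affine form or to a product of two variables. By Lemma 3, we obtain a zero-sum COG of polynomial size whose CO-NE map onto the solutions of the system. The variable stored in row unit $i$ is recovered as $2n\,x(i,+1)-1$.

If all variables lie in $(-1,1)$, then so do all copies and all values $u'$ and $v'$. All helpers then equal $0$. So the corresponding equilibria have full support.

### C.3 Proof of Theorem 3

*Part 1.* Scale the payoffs $u_i$ of $\Gamma$ to integers. Introduce a variable $\xi_{ia}$ for each action $a$ of each player $i$, and put
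$$U_{ia}=\frac12+2^{-B}\sum_{a_{-i}}u_i(a,a_{-i})\prod_{j\ne i}\xi_{ja_j}.$$
Choose $B$ so that the absolute values of each player's payoffs sum to less than $2^{B-1}$. Then $0<U_{ia}<1$.

The monomials use product gates. Multiplication by $u_i(a,a_{-i})/2^B$ uses $B$ add-and-halve gates, following the binary expansion. No intermediate value leaves $[-1,1]$.

Write $[L]=\frac12(1+\operatorname{clip}(2L-1))$ for truncation to $[0,1]$, and impose
$$\xi_{ia}=[\xi_{ia}+U_{ia}-v_i],\qquad v_i=\Big[v_i+\sum_a\xi_{ia}-1\Big].$$
The first equation forces $\xi_{ia}=1$ if $U_{ia}>v_i$, and $\xi_{ia}=0$ if $U_{ia}<v_i$.

If $\sum_a\xi_{ia}>1$, then $v_i=1$, so all $\xi_{ia}$ vanish. If $\sum_a\xi_{ia}<1$, then $v_i=0$, so all equal $1$. Both cases are contradictory, so $\xi_i$ is a mixed strategy.

At most one action can have $U_{ia}>v_i$. If one does, it is the unique best action and has all the mass. Otherwise every action in the support attains $v_i=\max_aU_{ia}$. So $\xi$ is a Nash equilibrium. Conversely, every Nash equilibrium solves the system with $v_i=\max_aU_{ia}$.

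*Part 2.* Hardness follows from part 1 applied to three-player games [5]. For membership, let $\gamma_a=\max\{0,(M(y)x)_a\}$ and use Nash's map
$$x_a\mapsto\frac{x_a+\gamma_a}{1+\sum_b\gamma_b},$$
together with the analogous map for $y$. Every CO-NE is a fixed point. At a fixed point with $\sum_b\gamma_b>0$, every action in the support would have $\gamma_a>0$. This contradicts $x^\top M(y)x=0$. So the fixed points are exactly the CO-NE.

*Part 3.* We use the amplifier $\phi(z)=1-(1-z^2)^2$, as in [24]. It maps $[-1,1]$ into $[0,1]$ and is increasing on $[0,1]$. Its iterates converge to $0$ on $[0,z_*)$ and to $1$ on $(z_*,1]$, where $z_*=(\sqrt5-1)/2>0.6$. Fix an iterate $F$ with $F(0.6)\le0.01$ and $F(0.9)\ge0.99$.

Give each node of a Pure-Circuit instance a variable equal to $0.01+0.98E$, where:

- $E=F(1-(u+v)/2)$ for the output of a NOR gate with inputs $u,v$;
- $E=F(u)$ and $E=1-F(1-u)$ for the two outputs of a PURIFY gate with input $u$.

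In every solution, $E\in[0,1]$, so all node variables lie in $[0.01,0.99]$. All intermediate variables then lie in $(0,1)$. Hence every CO-NE has full support.

A point within $\ell_\infty$-distance $1/(200n)$ of a CO-NE determines each variable to within $0.01$. Read a node as $0$ if its estimate is at most $0.05$, as $1$ if it is at least $0.95$, and as $\bot$ otherwise. The true values of nodes read as $0$ or $1$ are at most $0.06$ or at least $0.94$, respectively.

Whenever a gate prescribes an output, the argument of $F$ is therefore at most $0.53$ or at least $0.94$, as required. The output is then within $0.02$ of the correct bit. Finally, one of $u$ and $1-u$ is at most $1/2$, so some output of each PURIFY gate is read as a bit. ∎

## D Other Rules and Correlated Equilibria

### D.1 Proof of Proposition 1

Let $(A,B)$ be an $m\times m$ bimatrix game with integer payoffs in $[0,K]$, where $K$ is polynomial in $m$. By [4] and rounding, finding an equilibrium with additive error $1$ is PPAD-hard.

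Give the players actions $(a,s)$ and $(b,t)$, with $s,t=\pm1$, and let $G=st\,(K+1)(ma+b)$. Consider the auxiliary game with payoffs $G+A(a,b)$ and $-G+B(a,b)$. Its votes are those of the zero-sum COG $G$.

A player who deviates with a uniformly random sign makes the expectation of $G$ zero. Adding the two players' incentive constraints for such deviations cancels $G$. So the $(a,b)$-marginals of a $\delta$-equilibrium of the auxiliary game form a $2\delta$-equilibrium of $(A,B)$.

We now pad $G$ so that Borda scores reproduce the auxiliary payoffs. In each original column, between consecutive entries whose row payoffs differ by $r$, insert $r-1$ new rows. In all other columns, including new ones, a new row lies below all original rows. Likewise, insert new columns into the gaps of each original row. In all other original rows, a new column lies above all original columns. On the original actions, Borda scores now equal the auxiliary payoffs, up to terms that depend only on the opponent's action.

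Each new row is below some fixed original row in every column, so it never wins. In an $\epsilon$-CO-NE, the new rows thus have mass at most $\epsilon$.

Each new column is worse than some fixed original column in every original row. Against any strategy within $\epsilon$ of $x$, its Borda score falls short by at least $1-2\epsilon-2\epsilon N$, which is positive for small $\epsilon$. So the new columns also have mass at most $\epsilon$.

Conditioning on the original actions gives an $O(N\epsilon)$-equilibrium of the auxiliary game. Since $N$ is polynomial in $m$, an inverse-polynomial $\epsilon$ suffices. ∎

### D.2 Noise and the Proof of Proposition 2

Take any two-player COG whose votes are lotteries, and toss a fair coin. On heads, draw the row player's votes from her lotteries, and give the column player a single uniformly random ranking. This is a one-way pair, so a matrix realizes it. On tails, exchange the roles. The result is a noisy zero-sum COG in which each original lottery is mixed equally with the uniform lottery. In particular, all margins are halved.

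Now let there be $m$ actions. For $u\in[0,1/(2m)]^m$, define a lottery $R_u$ as follows. With probability $u_a$, rank $a$ first and the other actions uniformly at random. With the remaining probability, use a uniformly random ranking.

A responsive rule elects only maximizers of $u$ at $R_u$. Indeed, suppose $b$ wins and $u_b<u_a$. Move $b$ to first place in a weight $u_a-u_b$ of the uniformly random votes. Then $b$ becomes the only winner of a lottery that is symmetric in $a$ and $b$. This contradicts neutrality.

Given a bimatrix game $(A,B)$ with payoffs in $[0,1]$, let the row player's lottery against $b$ be $R_{A(\cdot,b)/(2m)}$, and similarly for the column player. Then apply the coin toss above. Since $R_u$ is affine in $u$, the winners against any $y'$ maximize $Ay'$. So every $\epsilon$-CO-NE is an $O(\epsilon)$-Nash equilibrium of $(A,B)$, and [4] applies. ∎

### D.3 Proof of Theorem 4

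**The game.** For each opposing action we may prescribe arbitrary rational margins, up to a common positive scale. To see this, mix $a\succ a'\succ c_1\succ\dots\succ c_r$ equally with $c_r\succ\dots\succ c_1\succ a\succ a'$. This affects only the margin between $a$ and $a'$ [25]. Appx. D.2 then makes the game noisy zero-sum. Scaling the margins does not change the Split Cycle winners.

Each player has $n$ blocks, each with three actions $0,1,*$. The margin from the row player's block $i$ to her block $i'$ is $y(i)-y(i')$. The margin from the column player's block $j$ to his block $j'$ is $x(j')-x(j)$.

Associate a formal bit with each block, evaluated as $n$ times the probability of that block's action $1$. Each block has two affine forms $Z,Z'$ in the opposing bits. They are specified below and are bounded by $2n$ in absolute value. Within the block, the margins are
$$M_{01}=Z,\qquad M_{*0}=Z-Z',\qquad M_{1*}=5n .$$

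For the row player, a positive margin between blocks always leads to a block of smaller $y$-mass. So a winner lies in a block of maximum $y$-mass, and a path of positive margins that leaves a block cannot return to it. For the column player, a winner lies in a block of minimum $x$-mass. Checking the return paths within a block gives three facts.

- Action $*$ never wins.
- If $0$ wins, then $Z\ge0$ and $Z\ge Z-Z'$. So $Z\ge0$ and $Z'\ge0$.
- If $1$ wins and $Z>0$, then $Z-Z'\ge Z$. So whenever $1$ wins, $\min(Z,Z')\le0$.

**Uniform blocks.** Let $P$ be an $\epsilon$-CE with $\epsilon=N^{-4}$, where $N=3n$. Let $\beta_a$ be the conditional distribution of the opponent's block given action $a$. The probability that the two block indices agree is at least $\sum_aP(a)\max\beta_a-\epsilon$. It is at most $\sum_bP(b)\min\beta_b+\epsilon$. Hence
$$\sum_aP(a)\big(\max\beta_a-\tfrac1n\big)+\sum_bP(b)\big(\tfrac1n-\min\beta_b\big)\le2\epsilon .$$
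All terms are nonnegative. So $|P(a,\text{block }j)-P(a)/n|\le2n\epsilon$ for all $a$ and $j$, and symmetrically for the column player. It follows that each block has mass $1/n+O(n^2\epsilon)$. The actions $*$ have total mass $O(\epsilon)$.

Let $X$ be the bit of row block $i$, and $T$ the bit of column block $j$. Define
$$\langle X\rangle=nP(i,1),\qquad\langle T\rangle=nP(j,1),\qquad\langle XT\rangle=n^2P\big((i,1),(j,1)\big),$$
and extend linearly with $\langle1\rangle=1$. The brackets of $XT$, $X(1-T)$, $(1-X)T$, and $(1-X)(1-T)$ equal $n^2$ times the corresponding joint probabilities, up to $O(n^3\epsilon)$. In particular they are nonnegative up to that error.

All relations below hold up to a uniform error $O(n^3\epsilon)=o(1)$. The three facts above give, for every block of either player with bit $X$,
$$\langle(1-X)Z\rangle\ge0,\qquad\langle(1-X)Z'\rangle\ge0,\qquad\min\{\langle XZ\rangle,\langle XZ'\rangle\}\le0. \tag{4}$$

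**A comparator.** A *literal* is a column bit or its complement. Let $S$ be a literal or an average of two literals. Add a row block $X$ and column blocks $K$ and $O$ with the forms
$$X:\ Z=O-K,\ \ Z'=0.9-S;\qquad K:\ Z=Z'=X-0.9;\qquad O:\ Z=Z'=0.95-X .$$
Denote the output $O$ by $F(S)$.

Suppose first that $\langle S\rangle\le3/4$. By (4),
$$0.1\langle K\rangle\le\langle(1-X)K\rangle\le\langle(1-X)O\rangle\le0.05\langle O\rangle,\qquad\langle(1-X)(1-K)\rangle\le0.1 .$$
Hence $\langle X\rangle\ge0.85$, and so $\langle X(0.9-S)\rangle\ge0.015$. The last condition in (4) therefore forces $\langle XO\rangle\le\langle XK\rangle$. This gives
$$0.95\langle O\rangle\le\langle XO\rangle\le\langle XK\rangle\le0.9\langle K\rangle\le0.45\langle O\rangle,$$
so $\langle O\rangle=o(1)$.

Suppose instead that $\langle S\rangle\ge1-e$. By (4),
$$0.1\langle1-X\rangle\le\langle(1-X)(1-S)\rangle\le e,\qquad0.05\langle1-O\rangle\le\langle(1-O)(1-X)\rangle\le\langle1-X\rangle .$$
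Hence $\langle O\rangle\ge1-200e-o(1)$.

**The circuit.** Put $\Phi(S)=1-F(1-F(S))$. By the two cases above, $\langle\Phi(S)\rangle=o(1)$ if $\langle S\rangle\le3/4$, and $\langle\Phi(S)\rangle=1-o(1)$ if $\langle S\rangle\ge0.999$.

Represent each Pure-Circuit node by the literal that its gate outputs. Use $\Phi(1-(U+V)/2)$ for a NOR gate with inputs $U,V$. Use $\Phi(U)$ and $1-\Phi(1-U)$ for a PURIFY gate with input $U$. Pad with blocks having $Z=Z'=0$, so that both players have the same sufficiently large number of blocks.

Read a node as $0$ if its bracket is at most $0.001$, as $1$ if it is at least $0.999$, and as $\bot$ otherwise. The two properties of $\Phi$ give every output that a gate prescribes. Since one of $\langle U\rangle$ and $1-\langle U\rangle$ is at most $1/2$, each PURIFY gate has an output in $\{0,1\}$. The assignment therefore solves the Pure-Circuit instance. ∎
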